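\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\bt}{\beta}
\newcommand{\gm}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\te}{\theta}
\newcommand{\ld}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\Dt}{\Delta}
\newcommand{\Ld}{\Lambda}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{The Partition Function of Log-Gases with\\ Two Arbitrary Positive Charges at $\beta=4/(L_1L_2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We evaluate the partition function of a one-dimensional log-gas with two species, of arbitrary positive charges $L_1\ne L_2$, at the inverse temperature $\bt=4/(L_1L_2)$. This includes charges $1$ and $2$ at $\bt=2$, and charges $1$ and $4$ at $\bt=1$. For every population, on the circle and on the line with a quadratic potential, the answer is a sum of explicit positive terms indexed by shuffles. These formulas extend the integrals of Dyson and Mehta. For coprime integer charges on the circle, we deduce that the partition function at fixed total charge is a banded determinant, with only negative zeros in the natural fugacity variable. When the fugacities are scaled so that both species have positive density, we find its asymptotics, constant factor included, and prove central and local limit theorems for the populations.
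\end{abstract}

\section{Introduction}

Consider a circular or straight wire carrying two species of particles, with positive charges $L_1$ and $L_2$, which repel one another logarithmically at inverse temperature $\bt$. In the terminology of Wolff and Wells \cite{WW}, there are two ensembles of interest:
\begin{enumerate}
\item \emph{The Canonical Ensemble}, where the populations $M_1$ and $M_2$ of the two species are prescribed.
\item \emph{The Isocharge Grand Canonical Ensemble}, where only the total charge $N=L_1M_1+L_2M_2$ is prescribed.
\end{enumerate}

Extending work of Sinclair \cite{Sin12}, Wolff and Wells wrote both partition functions as Berezin integrals, for any number of species, whenever each $\sqrt{\bt}L_j$ is an integer. When these integers are $1$ and $2$, the Berezin integral is a Pfaffian, which can be evaluated and followed to the thermodynamic limit. Otherwise it involves forms of degree higher than two, and the representation alone does neither. One would like to know whether gases of this second kind can be solved.

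We show that \emph{every} pair of positive charges has a temperature at which the partition function can be evaluated, namely $\bt=4/(L_1L_2)$. On the circle the canonical partition function is an explicit product of gamma functions times
\begin{equation}\label{eq:intro}
\sum\ \prod_{k=1}^{M_1+M_2-1}\frac{1}{u_k(N^2-u_k^2)}.
\end{equation}
The sum runs over the ways of shuffling $M_1$ copies of $L_1$ with $M_2$ copies of $L_2$, and the $u_k$ are the partial sums of the shuffle. No integrality or parity condition is needed. Since each factor depends on a single partial sum, \eqref{eq:intro} leads to the exact free energy and to the fluctuations of the populations. There is a companion formula on the line. We do not compute correlation functions, and our asymptotic results concern the circle only.

\subsection{Historical context}

For a single species, the partition function is known at every temperature: it is Dyson's integral on the circle and Mehta's integral on the line (see \cite[Chapter 4]{For10}). The published exact solutions for unequal positive charges that we know of concern charges $1$ and $2$ at $\bt=1$. Forrester solved this model on the circle \cite{For84}. Its isocharge version was treated on the line by Rider, Sinclair and Xu \cite{RSX} and on the circle by Shum and Sinclair \cite{SS}, with central limit theorems for the populations. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} refined these limit theorems, and Forrester and Li \cite{FL} treated the other classical weights. All of this work rests on Pfaffians.

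Hyperpfaffian formulas for one species go back to Luque and Thibon \cite{LT}, and their structure is still being developed \cite{Sin26}. For mixtures of integer charges on the circle at $\bt=2$, Jokela, J\"arvinen and Keski-Vakkuri \cite{JJK} obtained signed sums over pairs of permutations. They noted that these are usable only for a few multiply charged particles, and raised the question of the thermodynamic limit. Our results answer that question for charges $1$ and $2$. They also evaluate the Berezin integrals of \cite{Sin12,WW} for charges $1$ and $4$ at $\bt=1$, on the circle and for the quadratic potential.

\subsection{Vanishing integrals}

When $\bt L_1L_2=4$, unlike particles interact through the factor $|x-y|^4$. If every particle is counted twice, the product of these factors is the kernel of the dual Cauchy identity for Jack polynomials. Expanding it separates the species, and leaves the average of a Jack polynomial in doubled variables for each of them. The condition $\bt L_1L_2=4$ gives both averages the weight for which most of them vanish. On the circle, the surviving values then cancel against each other almost completely, leaving \eqref{eq:intro}.

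Several of these ideas have earlier sources. Fendley, Lesage and Saleur \cite{FLS} applied the Cauchy identity for Jack polynomials to the neutral gas with charges $\pm1$. The dual Cauchy identity was used for characteristic polynomials by Bump and Gamburd \cite{BG} and by Matsumoto \cite{Mat}. Vanishing integrals of the kind we need were conjectured for Macdonald and Koornwinder polynomials by Rains \cite{Rai}, and most were proved by Rains and Vazirani \cite{RV}; see also \cite{Ven}. We claim no novelty for the vanishing itself. We give direct proofs of the two cases we use, with their nonzero values, by a degenerate form of the Hecke algebra argument of \cite{RV}. Finally, the cubic in \eqref{eq:intro} was suggested by the third order differential equation that Dorey and Tateo \cite{DT} associate with the Bullough--Dodd model. That correspondence plays no part in the proofs.

\subsection{The two-charge setup}\label{sec:setup}

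Throughout, $L_1\neq L_2$ are positive real numbers, and
\[
\bt=\frac{4}{L_1L_2},\qquad \te=\frac{L_1}{L_2}.
\]
A population vector is a pair $\vec M=(M_1,M_2)$ of non-negative integers. We write $K=M_1+M_2\ge1$ and $N=L_1M_1+L_2M_2$. Let $\Dt(x)=\prod_{i<j}(x_i-x_j)$. If the first species is located at $x=(x_1,\ldots,x_{M_1})$ and the second at $y=(y_1,\ldots,y_{M_2})$, the Boltzmann factor of the interaction is
\[
\Omega(x,y)=|\Dt(x)|^{4\te}\,|\Dt(y)|^{4/\te}\prod_{i,j}|x_i-y_j|^4 .
\]
The canonical partition functions on the unit circle $\T$, with arc length measure, and on the line are
\[
Z_{\vec M}=\frac1{M_1!M_2!}\int_{\T^K}\Omega(x,y),\qquad
Z^{\R}_{\vec M}=\frac1{M_1!M_2!}\int_{\R^K}\Omega(x,y)\,e^{-L_1\sum x_i^2-L_2\sum y_j^2}\,dx\,dy.
\]
The second corresponds to the potential $U(x)=x^2/\bt$ in \cite{WW}. Other confining quadratic potentials follow by an affine change of variables. We use the integrals of Dyson and Mehta in the form
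\begin{equation}\label{eq:DM}
Z_{(m,0)}=\frac{(2\pi)^m\,\Gamma(1+2\te m)}{m!\,\Gamma(1+2\te)^m},\qquad
Z^\R_{(m,0)}=\frac{(2\pi)^{m/2}}{(2L_1)^{m/2+\te m(m-1)}}\prod_{j=1}^m\frac{\Gamma(2\te j)}{\Gamma(2\te)} .
\end{equation}
For fugacities $z_1,z_2>0$, the isocharge partition function on the circle is
\[
Z_N=\sum_{L_1M_1+L_2M_2=N}z_1^{M_1}z_2^{M_2}Z_{\vec M},
\]
and the population $\vec M$ occurs with probability $z_1^{M_1}z_2^{M_2}Z_{\vec M}/Z_N$.

\section{Preliminary definitions}

\subsection{Shuffles and tilings}\label{sec:tilings}

Let $\Sh(\vec M)$ be the set of words $q=(q_1,\ldots,q_K)$ in which the letter $L_j$ occurs $M_j$ times. Put
\[
u_k=q_1+\cdots+q_k,\qquad c_k=\tfrac12(u_{k-1}+u_k),
\]
with $u_0=0$. We picture $q$ as a tiling of $[0,N]$ by the intervals $[u_{k-1},u_k]$, with midpoints $c_k$.

A word also determines two partitions. Number the letters of each kind \emph{from the right}. Let $\mu_i(q)$ be the number of letters $L_2$ to the left of the $i$th letter $L_1$, and let $\nu_j(q)$ be the number of letters $L_1$ to the left of the $j$th letter $L_2$. Then $q\mapsto\mu(q)$ is a bijection onto the partitions contained in the rectangle with $M_1$ rows and $M_2$ columns, and $\nu(q)$ is the conjugate of the complement of $\mu(q)$ in that rectangle. The midpoints of the two kinds of tile are
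\begin{equation}\label{eq:mid}
L_2\mu_i+L_1\left(M_1-i+\tfrac12\right)\qquad\text{and}\qquad L_1\nu_j+L_2\left(M_2-j+\tfrac12\right).
\end{equation}
We will also need
\[
w(u)=u(N^2-u^2),\qquad \kappa_j=\frac{2\pi L_j^3}{\Gamma(1+\bt L_j^2/2)},\qquad
F_t(d)=\frac{\Gamma(d+2t)\,\Gamma(d+1-t)}{\Gamma(d)\,\Gamma(d+1+t)} .
\]

\subsection{The limiting profile}\label{sec:profile}

Suppose $L_1<L_2$ and $\zeta>0$. Put $\ep=L_2/L_1-1$ and $W(s)=s(1-s^2)$. For $0\le s\le1$, let $\chi(s)\ge0$ be the unique number for which
\[
p_1(s)=e^{-L_1\chi(s)}\qquad\text{and}\qquad p_2(s)=\zeta\,W(s)^{\ep}\,e^{-L_2\chi(s)}
\]
satisfy $p_1+p_2=1$. With $\Ld=L_1p_1+L_2p_2$, define
\[
f(\zeta)=\int_0^1\chi\,ds,\qquad \rho=\int_0^1\frac{p_2}{\Ld}\,ds,\qquad \sigma^2=L_1^2\int_0^1\frac{p_1p_2}{\Ld^3}\,ds>0 .
\]
By the implicit function theorem, $\chi$ is a real analytic function of the single variable $\zeta W^\ep\in[0,\infty)$. Hence $f$ is real analytic. Implicit differentiation gives $\zeta\partial_\zeta\chi=p_2/\Ld$ and $\zeta\partial_\zeta p_2=L_1p_1p_2/\Ld$, so that
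\begin{equation}\label{eq:derivs}
\rho=\zeta\partial_\zeta f,\qquad \sigma^2=(\zeta\partial_\zeta)^2f .
\end{equation}

\section{Statement of results}

Recall that $\bt=4/(L_1L_2)$ in every statement. The first two theorems hold for all positive real charges $L_1\ne L_2$ and all populations.

\begin{thm}\label{thm:circle} On the circle,
\[
Z_{\vec M}=\frac{\Gamma(1+2N/L_1)\,\Gamma(1+2N/L_2)}{2N^3}\,\kappa_1^{M_1}\kappa_2^{M_2}\sum_{q\in\Sh(\vec M)}\ \prod_{k=1}^{K-1}\frac1{u_k(N^2-u_k^2)} .
\]
\end{thm}

\begin{thm}\label{thm:line} On the line,
\[
Z^\R_{\vec M}=\sum_{q\in\Sh(\vec M)}\ \prod_{k=1}^K\frac{\sqrt{2\pi}\;\Gamma(1+\bt q_kc_k/2)}{\Gamma(1+\bt q_k^2/4)\,(2q_k)^{(1+\bt q_ku_{k-1})/2}}\prod_{\substack{k<l\\ q_k=q_l}}F_{\bt q_k^2/4}\!\left(\frac{\bt q_k(c_l-c_k)}2\right).
\]
\end{thm}

When $M_2=0$ there is a single shuffle, and the two theorems reduce to \eqref{eq:DM}. The remaining results concern the isocharge ensemble on the circle.

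\begin{thm}\label{thm:iso} Let $L_1<L_2$ be coprime positive integers, and let $N\ge1$ be the total charge of some population.
\begin{enumerate}
\item Let $H_N$ be the $N\times N$ matrix with entries $\kappa_jz_j$ in positions $(r,r+L_j-1)$ for $j=1,2$, entries $-r(N^2-r^2)$ in positions $(r+1,r)$, and zeros elsewhere. Then
\[
Z_N=\frac{\Gamma(1+2N/L_1)\,\Gamma(1+2N/L_2)}{N!\,(2N)!}\,\det H_N .
\]
\item Let $(m_0,n_0)$ be the population of total charge $N$ with the least $M_2$, and define the polynomial $Q_N$ by $Z_N=z_1^{m_0}z_2^{n_0}\,Q_N(z_2^{L_1}/z_1^{L_2})$. All zeros of $Q_N$ are real and negative. Consequently $(M_2-n_0)/L_1$ is distributed as a sum of independent Bernoulli variables.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:asym} Let $L_1<L_2$ be coprime positive integers, and put $\eta=\min(\ep,1/2)$. Take $z_1=N^3/\kappa_1$ and $z_2=\zeta N^3/\kappa_2$. As $N\to\infty$, uniformly for $\zeta$ in compact subsets of $(0,\infty)$,
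\[
Z_N=\sqrt{\frac\bt2}\,\left(\frac{eN^2}{L_1^2}\right)^{N/L_1}\left(\frac{2N}{eL_2}\right)^{2N/L_2}e^{Nf(\zeta)}\left(1+O(N^{-\eta})\right).
\]
For fixed $\zeta$, the variable $(M_2-\rho N)/(\sigma\sqrt N)$ converges in law to a standard normal. Moreover, uniformly over integers $k$ with $L_2k\equiv N \pmod{L_1}$,
\[
\mathbb P(M_2=k)=\frac{L_1}{\sigma\sqrt{2\pi N}}\left(e^{-(k-\rho N)^2/(2\sigma^2N)}+o(1)\right).
\]
\end{thm}

Replacing each $z_j$ by $t^{L_j}z_j$ multiplies $Z_N$ by $t^N$ and does not change the ensemble, so the choice of $z_1$ is only a normalization. Since $f$ is analytic, the free energy has no singularity at any positive $\zeta$. Note also that the constant $\sqrt{\bt/2}$ does not depend on $\zeta$.

We prove Theorem \ref{thm:circle} in Section \ref{sec:canonical}, after some preparation in Section \ref{sec:lemmas}. Theorems \ref{thm:iso} and \ref{thm:asym} are deduced from it in Section \ref{sec:iso}, and Theorem \ref{thm:line} is proved in Section \ref{sec:line}.

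\subsection{Charges $1$ and $2$ at $\bt=2$}

\begin{cor} Let $L_1=1$, $L_2=2$ and $\bt=2$. Put $S_{N,n}=\sum\prod_{i=1}^nv_i(N^2-v_i^2)$, summed over the subsets $\{v_1,\ldots,v_n\}$ of $\{1,\ldots,N-1\}$ that contain no two consecutive integers. Then
\[
Z_{\vec M}=(2\pi)^{M_1+M_2}\,3^{-M_2}\,S_{N,M_2}.
\]
In the Hilbert--Schmidt metric, the manifold of matrices in $U(N)$ with $n$ double eigenvalues, all others being simple, has volume
\[
\left(\frac{\sqrt2}{12\pi^2}\right)^nS_{N,n}\,\mathrm{vol}\,U(N).
\]
\end{cor}

\begin{proof}
Here $\kappa_1=2\pi$ and $\kappa_2=2\pi/3$. For any positive integer $N$,
\begin{equation}\label{eq:allw}
\prod_{u=1}^{N-1}w(u)=\frac{N!\,(2N)!}{2N^3}.
\end{equation}
The first formula is therefore Theorem \ref{thm:circle}, with the $v_i$ the integers skipped by the partial sums $u_k$.

For the second, put $m=N-2n$ and write the matrix as $gDg^{-1}$, with $D$ diagonal and $g$ in $U(N)/(U(1)^m\times U(2)^n)$. This parametrization is $m!\,n!$ to one. Each pair of unequal diagonal entries $d,d'$ contributes $|d-d'|^2$ to the Jacobian, and each double eigenvalue contributes $\sqrt2$. So the Jacobian is $2^{n/2}\Omega$. It remains to use $\mathrm{vol}\,U(1)=2\pi$ and $\mathrm{vol}\,U(2)=(2\pi)^3$.
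\end{proof}

For example, $S_{N,1}/3=N^2(N^2-1)/12$, in agreement with \cite[(14)]{JJK}. The corresponding volume for real symmetric matrices with one double eigenvalue was found by Breiding, Kozhasov and Lerario \cite{BKL}. In Theorem \ref{thm:asym} we now have $e^\chi=(1+\sqrt{1+4\zeta W})/2$. The proportion of the charge carried by the light particles therefore tends in probability to an elliptic integral:
\[
\frac{M_1}N\longrightarrow\int_0^1\frac{ds}{\sqrt{1+4\zeta s(1-s^2)}} .
\]
In the Pfaffian case $\bt=1$, the same quantity is given by an arctangent \cite{SS}.

\section{Algebraic lemmas}\label{sec:lemmas}

In this section $\te>0$ and $m\ge1$ are arbitrary. The results will be applied to $(\te,M_1)$ and to $(1/\te,M_2)$.

\subsection{Jack polynomials}

We work in $2m$ variables $X_1,\ldots,X_{2m}$. For weakly decreasing $\ld\in\Z^{2m}$, let $P_\ld=P_\ld(X;\te)$ be the monic Jack polynomial with parameter $\alpha=1/\te$, extended to negative parts by $P_{\ld+(1,\ldots,1)}=X_1\cdots X_{2m}P_\ld$. Let $e_a$ be the $a$th unit vector, and let $s_{ab}$ interchange $X_a$ and $X_b$. Put
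\[
\xi_a(\ld)=\ld_a+\te\left(m-a+\tfrac12\right),\qquad E_\pm=\sum_aX_a^{\pm1},\qquad \ph(d)=\ph_\te(d)=\frac{d^2-(\te-\frac12)^2}{d^2-\frac14}.
\]
The Dunkl and Cherednik operators are
\[
D_a=\partial_a+\te\sum_{b\ne a}\frac{1-s_{ab}}{X_a-X_b},\qquad C_a=X_aD_a+\te\sum_{b>a}s_{ab}-\te\left(m-\tfrac12\right).
\]
Equivalently,
\begin{equation}\label{eq:cher}
C_a=X_a\partial_a+\frac\te2\sum_{b\ne a}\frac{X_a+X_b}{X_a-X_b}(1-s_{ab})+\frac\te2\sum_{b\ne a}\sgn(b-a)\,s_{ab}.
\end{equation}
We use the following standard facts; see \cite[Chapter VI]{Mac}, \cite[Chapters 11 and 12]{For10} and \cite{KS}.
\begin{enumerate}
\item[(J1)] The $C_a$ commute, and $g(C_1,\ldots,C_{2m})P_\ld=g(\xi(\ld))P_\ld$ for every symmetric polynomial $g$.
\item[(J2)] $P_\ld$ is an eigenfunction, with eigenvalue $\sum_a(\xi_a(\ld)^2-\xi_a(0)^2)$, of
\[
\mathcal H=\sum_a(X_a\partial_a)^2+\te\sum_{a<b}\frac{X_a+X_b}{X_a-X_b}(X_a\partial_a-X_b\partial_b).
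\]
\item[(J3)] (Pieri rule.) We have $E_\pm P_\ld=\sum_a\psi_a^\pm(\ld)P_{\ld\pm e_a}$, summed over those $a$ for which $\ld\pm e_a$ is weakly decreasing. Here, with $\xi=\xi(\ld)$,
\[
\psi_a^+(\ld)=\prod_{b<a}\ph\left(\xi_b-\xi_a-\tfrac12\right),\qquad \psi_a^-(\ld)=\prod_{b>a}\ph\left(\xi_a-\xi_b-\tfrac12\right).
\]
\item[(J4)] (Dual Cauchy identity.) With $2n$ further variables $Y_b$,
\[
\prod_{a,b}(X_a-Y_b)=\sum_{r\in\Sh(2m,2n)}(-1)^{|\nu(r)|}\,P_{\mu(r)}(X;\te)\,P_{\nu(r)}(Y;1/\te).
\]
\end{enumerate}
The rule for $E_-$, and this form of (J4), follow from the usual statements by means of $P_\ld(X^{-1})=P_{(-\ld_{2m},\ldots,-\ld_1)}(X)$.

\begin{lem}\label{lem:spec} Let $\ell$ be a linear functional on polynomials, or on Laurent polynomials. Let $g_1,\ldots,g_m$ be affine functions on $\R^{2m}$ such that $\ell\circ g_i(C)=0$ for all $i$. If $\ell(P_\ld)\ne0$, then some rearrangement of $\xi(\ld)$ is a common zero of the $g_i$.
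\end{lem}

\begin{proof}
Suppose not. Then some linear combination $g$ of the $g_i$ is nonzero at each of the finitely many rearrangements of $\xi(\ld)$. Let $\hat g$ be the product of the images of $g$ under all permutations of the variables. It is symmetric and divisible by $g$, and $\hat g(\xi(\ld))\ne0$. But (J1) gives $\hat g(\xi(\ld))\,\ell(P_\ld)=\ell(\hat g(C)P_\ld)=0$.
\end{proof}

\subsection{Doubled variables}

Split $\{1,\ldots,2m\}$ into pairs $I_1,\ldots,I_m$, and write $a'$ for the partner of $a$. For a Laurent polynomial $R$, not necessarily symmetric, let $R^\flat(x_1,\ldots,x_m)$ be the result of setting $X_a=x_i$ for all $a\in I_i$. For $i\ne j$ put $S_{ij}=\sum_{a\in I_i,\,b\in I_j}s_{ab}$.

\begin{lem}\label{lem:double} Let $a\in I_i$ and $b\in I_j$ with $i\neq j$. Interchanging $x_i$ and $x_j$ turns $(s_{ab}R)^\flat$ into $(s_{a'b'}R)^\flat$. In particular, $(S_{ij}R)^\flat$ is symmetric in $x_i$ and $x_j$.
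\end{lem}

\begin{proof}
The first function is $R$ evaluated at $(X_a,X_{a'},X_b,X_{b'})=(x_j,x_i,x_i,x_j)$. The second is $R$ evaluated at $(x_i,x_j,x_j,x_i)$.
\end{proof}

\subsection{Circular averages}

Take the pairs $I_i=\{i,2m+1-i\}$, and define
\[
\langle R\rangle=\int_{\T^m}R^\flat\,|\Dt|^{4\te}\Big/\int_{\T^m}|\Dt|^{4\te}.
\]
Since $\te>0$, the weight is absolutely continuous in each variable and remains integrable after division by $x_i-x_j$. On $\T$ we have $x\,\partial_x=-\sqrt{-1}\,\partial/\partial(\arg x)$. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\int_{\T^m}\Big(x_i\partial_i+2\te\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}\Big)g\cdot|\Dt|^{4\te}=0
\end{equation}
for every Laurent polynomial $g(x)$. For a partition $\mu$ with at most $m$ parts, write
\[
[\mu]=(\mu_1,\ldots,\mu_m,-\mu_m,\ldots,-\mu_1),\qquad A(\mu)=A_\te(\mu)=\langle P_{[\mu]}\rangle .
\]

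\begin{lem}\label{lem:vanish} We have $\langle P_\ld\rangle=0$ unless $\ld=[\mu]$ for a partition $\mu$.
\end{lem}

\begin{proof}
When \eqref{eq:cher} is summed over $a\in I_i$, the terms with $b=a'$ cancel. Thus
\[
((C_i+C_{i'})R)^\flat=x_i\partial_iR^\flat+\frac\te2\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}\left(4R^\flat-(S_{ij}R)^\flat\right)+\frac\te2\sum_{a\in I_i,\ b\notin I_i}\sgn(b-a)(s_{ab}R)^\flat .
\]
The terms in $R^\flat$ together integrate to zero by \eqref{eq:ibp}. By Lemma \ref{lem:double}, the term in $S_{ij}$ is odd under $x_i\leftrightarrow x_j$, so it too integrates to zero. In the last sum, $(s_{ab}R)^\flat$ and $(s_{a'b'}R)^\flat$ have the same integral, while $\sgn(b'-a')=-\sgn(b-a)$. Hence $\langle(C_i+C_{i'})R\rangle=0$ for all $R$.

If $\langle P_\ld\rangle\ne0$, Lemma \ref{lem:spec} now shows that the set of entries of $\xi(\ld)$ is symmetric about $0$. These entries are strictly decreasing, so $\xi_{a'}=-\xi_a$, which means $\ld_{a'}=-\ld_a$.
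\end{proof}

\begin{lem}\label{lem:ratio} Suppose $\mu$ and $\mu+e_i$ are partitions with at most $m$ parts. Put $\xi_j=\mu_j+\te(m-j+\frac12)$ for $j\le m$, and $c=\xi_i+\frac12$. Then $A(\mu)>0$, and
\[
\frac{A(\mu+e_i)}{A(\mu)}=\frac{(2c+\te)(2c+\te-1)}{2c\,(2c-1)}\ \prod_{j\ne i}\ph(c+\xi_j)\ \frac{\prod_{j>i}\ph(c-\xi_j)}{\prod_{j<i}\ph(\xi_j-c)} .
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:ibp} to $g=x_iR^\flat$ and sum over $i$. Since $E_+^\flat=2\sum x_i$, we obtain $\langle\mathcal VR\rangle=0$, where
\[
\mathcal V=2\sum_aX_a^2\partial_a+(1+2\te(m-1))E_+=[\mathcal H,E_+]-\te E_+ .
\]
By (J2) and (J3), for every $\ld$,
\[
\sum_a(2\xi_a(\ld)+1-\te)\,\psi_a^+(\ld)\,\langle P_{\ld+e_a}\rangle=0 .
\]
Take $\ld=[\mu]-e_{i'}$, so that $\xi_i(\ld)=c-\frac12$ and $\xi_{i'}(\ld)=-c-\frac12$. By Lemma \ref{lem:vanish}, only $a=i$ and $a=i'$ contribute. Therefore
\[
(2c-\te)\prod_{j<i}\ph(\xi_j-c)\cdot A(\mu+e_i)=(2c+\te)\,\ph\left(2c-\tfrac12\right)\prod_{j\ne i}\ph(c+\xi_j)\prod_{j>i}\ph(c-\xi_j)\cdot A(\mu).
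\]
We have $2c\ge1+\te$, and every argument of $\ph$ here is at least $\te+\frac12$. So all the coefficients are positive, and $A(\mu)>0$ follows by induction from $A(\emptyset)=1$. Finally, $\ph(2c-\frac12)=(2c-\te)(2c+\te-1)/(2c(2c-1))$.
\end{proof}

\begin{lem}\label{lem:rect} For the rectangle $\mu=(n,\ldots,n)$ with $m$ rows,
\[
A(\mu)=\frac{\Gamma(2n+2\te m)\,\Gamma(\te m)}{\Gamma(2n+\te m)\,\Gamma(2\te m)}\prod_{j=1}^{m-1}\frac{2n+\te j}{n+\te j}.
\]
\end{lem}

\begin{proof}
Let $g(d)=\Gamma(d+\te)/\Gamma(d+1)$ and $G(d)=g(d)/g(d-\te)$. For $d\ge\te$,
\begin{equation}\label{eq:G}
G(d+1)/G(d)=\ph\left(d+\tfrac12\right).
\end{equation}
Hence, for general $\mu$, the product
\[
\prod_{i=1}^m\frac{\Gamma(2\xi_i+\te)}{\Gamma(2\xi_i)}\prod_{i<j}G(\xi_i-\xi_j)\,G(\xi_i+\xi_j)
\]
satisfies the recurrence of Lemma \ref{lem:ratio}, and so is a constant multiple of $A(\mu)$. For the rectangle, the $\xi_i$ are the numbers $n+\te(j-\frac12)$ with $1\le j\le m$. Their differences do not depend on $n$. The other factors telescope to
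\[
\prod_{j=1}^m\frac{\Gamma(2n+2\te j)}{\Gamma(2n+\te(2j-1))}\,\frac{g(2n+2\te(j-1))}{g(2n+\te(j-1))}=\frac{\Gamma(2n+2\te m)}{\Gamma(2n+\te m)}\prod_{j=1}^{m-1}\frac{2n+\te j}{2n+2\te j}.
\]
Dividing by the value at $n=0$ gives the result.
\end{proof}

\section{Canonical ensemble}\label{sec:canonical}

Both sides of Theorem \ref{thm:circle} are unchanged when the two charges are multiplied by a common constant, and when the species are interchanged. We may therefore take
\[
L_1=\te,\qquad L_2=1,\qquad \vec M=(m,n)\ \text{ with } m\ge1,\qquad N=\te m+n .
\]
If $n=0$, the factors belonging to the second species are read as $1$.

\subsection{Separating the species}

\begin{lem}\label{lem:sep} Put $T(q)=A_\te(\mu(q))\,A_{1/\te}(\nu(q))$, the two averages being over $\T^m$ and $\T^n$. Then
\[
Z_{(m,n)}=Z_{(m,0)}\,Z_{(0,n)}\sum_{q\in\Sh(m,n)}T(q).
\]
\end{lem}

\begin{proof}
Double both sets of variables in (J4). On the circle the left side becomes
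\[
\prod_{i,j}(x_i-y_j)^4=\prod_{i,j}|x_i-y_j|^4\prod_ix_i^{2n}\prod_jy_j^{2m}.
\]
Dividing by the monomials lowers every part of $\mu(r)$ by $n$ and every part of $\nu(r)$ by $m$. Now integrate against $|\Dt(x)|^{4\te}|\Dt(y)|^{4/\te}$. By Lemma \ref{lem:vanish}, a word $r$ contributes only if $\mu_a(r)+\mu_{2m+1-a}(r)=2n$ for all $a$, that is, only if $r$ is a palindrome. Such a word is determined by its right half $q\in\Sh(m,n)$. Its lowered partitions are $[\mu(q)]$ and $[\nu(q)]$, and $|\nu(r)|=2mn$ is even.
\end{proof}

\subsection{Exchanging two tiles}

Each factor of $T(q)$ couples all pairs of tiles of the same kind. In the product these couplings cancel, and this is the reason the gas can be solved.

\begin{lem}\label{lem:exchange} The quantity $T(q)\prod_{k=1}^{K-1}w(u_k)$ does not depend on $q\in\Sh(m,n)$.
\end{lem}

\begin{proof}
It suffices to compare $q$ with the word $q^*$ obtained by replacing two adjacent letters $(\te,1)$ by $(1,\te)$. Put
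\[
s=\frac{1+\te}2,\qquad \delta=\frac{1-\te}2,\qquad h(v)=\frac{v-\delta}{v+\delta}.
\]
Let the two tiles occupy $[c-s,c+s]$. The exchange moves their common endpoint from $c-\delta$ to $c+\delta$, so we must prove $T(q^*)/T(q)=w(c-\delta)/w(c+\delta)$.

For some $i$ and $j$ we have $\mu(q^*)=\mu(q)+e_i$ and $\nu(q)=\nu(q^*)+e_j$. Apply Lemma \ref{lem:ratio} to both. By \eqref{eq:mid}, for the first species the numbers $\xi$ are the midpoints of its tiles, and the number $c$ of that lemma is our $c$. For the second species the same holds after division by $\te$. The leading factors in Lemma \ref{lem:ratio} thus contribute
\begin{equation}\label{eq:lead}
\frac{(2c+\te)(2c+\te-1)}{2c\,(2c-1)}\cdot\frac{2c\,(2c-\te)}{(2c+1)(2c+1-\te)}=h(c)\,\frac{h(2c+s)}{h(2c-s)}
\end{equation}
to $T(q^*)/T(q)$.

The remaining factors come from the other tiles. Direct substitution shows that
\[
\ph_\te(d)=\frac{h(d+\te/2)}{h(d-\te/2)},\qquad \frac1{\ph_{1/\te}(d/\te)}=\frac{h(d+1/2)}{h(d-1/2)} .
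\]
Consequently the contribution of a tile $[a,b]$ has the same form for both species. It is
\[
\frac{h(c+b)}{h(c+a)}\cdot\frac{h(c-a)}{h(c-b)}\quad\text{if }b\le c-s,\qquad\qquad
\frac{h(c+b)}{h(c+a)}\cdot\frac{h(a-c)}{h(b-c)}\quad\text{if }a\ge c+s .
\]
All arguments of $h$ are at least $s>|\delta|$. The tiles on the left fill $[0,c-s]$ and those on the right fill $[c+s,N]$, so the product telescopes to
\[
\frac{h(2c-s)}{h(s)}\cdot\frac{h(N+c)\,h(s)}{h(2c+s)\,h(N-c)} .
\]
Multiplying by \eqref{eq:lead} gives
\[
\frac{T(q^*)}{T(q)}=\frac{h(c)\,h(N+c)}{h(N-c)}=\frac{(c-\delta)(N+c-\delta)(N-c+\delta)}{(c+\delta)(N+c+\delta)(N-c-\delta)}=\frac{w(c-\delta)}{w(c+\delta)} .\qedhere
\]
\end{proof}

\subsection{The constant}

We evaluate the quantity in Lemma \ref{lem:exchange} at the word in which all letters $1$ come first. For this word $\mu$ is the full rectangle and $\nu$ is empty. The numbers $u_1,\ldots,u_{K-1}$ are $1,\ldots,n$ and $n+\te j$ for $1\le j\le m-1$. Hence
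\begin{gather*}
\prod_ku_k=n!\prod_{j=1}^{m-1}(n+\te j),\qquad \prod_k(N-u_k)=\frac{\Gamma(N)}{\Gamma(\te m)}\,\te^{m-1}(m-1)!,\\
\prod_k(N+u_k)=\frac{\Gamma(2n+\te m+1)}{\Gamma(N+1)}\prod_{j=m+1}^{2m-1}(2n+\te j).
\end{gather*}
Together with Lemma \ref{lem:rect}, this shows that for every $q$,
\begin{align*}
T(q)\prod_{k=1}^{K-1}w(u_k)&=\frac{n!\,(m-1)!\,\te^{m-1}\,\Gamma(2N)}{N\,\Gamma(2\te m)}\prod_{j=1}^{2m-1}(2n+\te j)\\
&=\frac{\Gamma(1+2N)\,\Gamma(1+2N/\te)}{2N^3}\cdot\frac{m!\,n!\,\te^{3m}}{\Gamma(1+2\te m)\,\Gamma(1+2n/\te)} .
\end{align*}
By \eqref{eq:DM}, the last fraction is $\kappa_1^m\kappa_2^n/(Z_{(m,0)}Z_{(0,n)})$. Substitution in Lemma \ref{lem:sep} proves Theorem \ref{thm:circle}.

\section{Isocharge grand canonical ensemble}\label{sec:iso}

Now let $L_1<L_2$ be coprime integers. Summing Theorem \ref{thm:circle} over populations gives
\begin{equation}\label{eq:iso}
Z_N=\frac{\Gamma(1+2N/L_1)\,\Gamma(1+2N/L_2)}{2N^3}\sum_q(\kappa_1z_1)^{M_1}(\kappa_2z_2)^{M_2}\prod_{k=1}^{K-1}\frac1{w(u_k)},
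\end{equation}
where $q$ runs over all tilings of $[0,N]$ by tiles of lengths $L_1$ and $L_2$.

\subsection{The determinant}

The matrix $H_N$ vanishes below its subdiagonal. A permutation that contributes to $\det H_N$ is therefore a product of cycles on blocks $\{u+1,\ldots,u+L_j\}$ of consecutive integers, and these permutations correspond to tilings. Including its sign, such a cycle contributes $\kappa_jz_j\prod_{u<r<u+L_j}w(r)$. So $\det H_N$ is the sum in \eqref{eq:iso} multiplied by $\prod_{r=1}^{N-1}w(r)$. By \eqref{eq:allw}, this proves the first part of Theorem \ref{thm:iso}.

\subsection{The zeros}

We use a planar network argument, as Yu \cite{Yu} did for binomial coefficients along a ray of Pascal's triangle. For $r\in\Z$, let $b_r$ be the sum \eqref{eq:intro} for the population $(m_0-rL_2,\,n_0+rL_1)$, with $b_r=0$ if an entry is negative. Up to a positive factor and a positive rescaling of the variable, $Q_N(t)=\sum_{r\ge0}b_rt^r$.

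Consider lattice paths with steps $(1,0)$ and $(0,1)$ in the strip $0\le L_1x+L_2y\le N$. Give a vertex the weight $1/w(L_1x+L_2y)$ in the interior of the strip, and weight $1$ on its boundary. The total weight of the paths from $i\cdot(-L_2,L_1)$ to $(m_0,n_0)+j\cdot(-L_2,L_1)$ is $b_{j-i}$. The starting points lie in order on one edge of the strip, and the end points lie in the same order on the other. Hence vertex-disjoint paths can only join them in order. By the Lindstr\"om--Gessel--Viennot lemma \cite{Lin,GV}, every minor of $(b_{j-i})$ is non-negative.

The theorem of Aissen, Schoenberg and Whitney \cite{ASW} says that if all minors of the Toeplitz matrix of a finite sequence are non-negative, then its generating polynomial has only real zeros. They are negative here, since $b_0>0$ and $b_r\geq0$. The probability generating function of $(M_2-n_0)/L_1$ is thus a product of linear factors with positive coefficients. This completes the proof of Theorem \ref{thm:iso}.

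\subsection{The thermodynamic limit}

Take the fugacities of Theorem \ref{thm:asym}. Since $w(u)=N^3W(u/N)$, formula \eqref{eq:iso} reads
\[
Z_N=\tfrac12\,\Gamma(1+2N/L_1)\,\Gamma(1+2N/L_2)\sum_q\zeta^{M_2}\prod_{k=1}^{K-1}\frac1{W(u_k/N)} .
\]
We first move all the weight onto the long tiles. For $0<u\le N$ let
\[
\Phi(u)=\left(\frac{L_1}N\right)^{3u/L_1}\frac{\Gamma(u/L_1)\,\Gamma((N+u)/L_1)}{\Gamma(1+(N-u)/L_1)},
\]
so that $\Phi(u+L_1)=W(u/N)\,\Phi(u)$. Then
\[
\prod_{k=1}^{K-1}\frac1{W(u_k/N)}=\frac{\Phi(L_1)}{\Phi(N)}\prod_{k=1}^K\frac{\Phi(u_k)}{\Phi(u_{k-1}+L_1)},\qquad
\frac{\Phi(L_1)}{\Phi(N)}=\frac{2\,(N/L_1)^{3N/L_1}}{\Gamma(1+N/L_1)\,\Gamma(1+2N/L_1)} .
\]
Accordingly, give the tile $[v,v+L_j]$ the weight $a_j(v)$, where
\[
a_1(v)=1,\qquad a_2(v)=\zeta\,\Phi(v+L_2)/\Phi(v+L_1).
\]
Let $V(u)$ be the total weight of the tilings of $[0,u]$, with $V(0)=1$. We have shown that
\begin{equation}\label{eq:V}
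Z_N=\left(\frac N{L_1}\right)^{3N/L_1}\frac{\Gamma(1+2N/L_2)}{\Gamma(1+N/L_1)}\,V(N).
\end{equation}

\begin{lem}\label{lem:renewal} Uniformly for $\zeta$ in compact subsets of $(0,\infty)$,
\[
V(N)=L_1^{-1}e^{Nf(\zeta)}\left(1+O(N^{-\eta})\right).
\]
\end{lem}

The proof is given in Appendix \ref{sec:app}. Stirling's formula in \eqref{eq:V} now gives the asymptotics of $Z_N$, with constant $L_1^{-1}\sqrt{2L_1/L_2}=\sqrt{\bt/2}$. The lemma also gives, uniformly for bounded real $t$,
\[
\mathbb E\,e^{tM_2}=e^{N(f(\zeta e^t)-f(\zeta))}\left(1+O(N^{-\eta})\right).
\]
Replace $t$ by $t/(\sigma\sqrt N)$ and use \eqref{eq:derivs}. The moment generating function of $(M_2-\rho N)/(\sigma\sqrt N)$ tends to $e^{t^2/2}$. This proves the central limit theorem, and shows that $M_2$ has mean $\rho N+o(\sqrt N)$ and variance $(1+o(1))\sigma^2N$.

A sum of independent Bernoulli variables whose variance tends to infinity satisfies the local limit theorem, uniformly on $\Z$ \cite{Ben}. By Theorem \ref{thm:iso}, this applies to $(M_2-n_0)/L_1$, which completes the proof of Theorem \ref{thm:asym}.

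\section{Ensembles on the line}\label{sec:line}

\subsection{Gaussian averages}

We return to the notation of Section \ref{sec:lemmas}, now with the pairs $I_i=\{2i-1,2i\}$. Fix $L>0$, and let $\langle R\rangle_\R$ be the average of $R^\flat$ for the probability density on $\R^m$ proportional to $|\Dt(x)|^{4\te}e^{-L\sum x_i^2}$.

The Dunkl operators commute \cite{Dun}. The operator $\nabla^2=\sum_aD_a^2$ commutes with permutations and satisfies $[\nabla^2,X_a]=2D_a$. On symmetric polynomials it acts as $\sum_a\partial_a^2+2\te\sum_{a\ne b}(X_a-X_b)^{-1}\partial_a$. For a polynomial $R$, define
\[
\ell(R)=\ell_{\te,L}(R)=\big\langle e^{-\nabla^2/(4L)}R\big\rangle_\R .
\]
The polynomials $e^{-\nabla^2/(4L)}P_\ld$ are the generalized Hermite polynomials; see \cite{BF}. Write $\mu^2=(\mu_1,\mu_1,\ldots,\mu_m,\mu_m)$.

\begin{lem}\label{lem:gauss} For a partition $\ld$, we have $\ell(P_\ld)=0$ unless $\ld=\mu^2$ for some $\mu$. With $\gm_i=\mu_i+\te(2m-2i+1)$,
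\[
\ell(P_{\mu^2})\prod_{j=1}^m\frac{\Gamma(2\te j)}{\Gamma(2\te)}=(2L)^{-|\mu|}\prod_{i=1}^m\frac{\Gamma(1+\gm_i)}{\Gamma(1+\te)}\prod_{i<j}F_\te(\gm_i-\gm_j).
\]
\end{lem}

\begin{proof}
For $a\in I_i$,
\[
((D_a+D_{a'})R)^\flat=\partial_iR^\flat+\te\sum_{j\ne i}\frac{4R^\flat-(S_{ij}R)^\flat}{x_i-x_j}.
\]
The terms in $S_{ij}$ integrate to zero by Lemma \ref{lem:double}. Integration by parts then gives $\langle(D_a+D_{a'})R\rangle_\R=2L\langle X_aR\rangle_\R$. Since $e^{-\nabla^2/(4L)}X_a=(X_a-D_a/(2L))\,e^{-\nabla^2/(4L)}$, it follows that
\begin{equation}\label{eq:swap}
2L\,\ell(X_aR)=\ell(D_{a'}R).
\end{equation}
In particular $\ell(X_aD_aR)=\ell(X_{a'}D_{a'}R)$, because $D_a$ and $D_{a'}$ commute. We also have $\ell\circ s_{aa'}=\ell$, and $\ell\circ s_{ab}=\ell\circ s_{a'b'}$ for $b\notin I_i$ by Lemma \ref{lem:double}. For $a=2i-1$,
\[
C_a-C_{a'}=X_aD_a-X_{a'}D_{a'}+\te s_{aa'}+\te\sum_{b>2i}(s_{ab}-s_{a'b}),
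\]
and so $\ell\circ(C_a-C_{a'}-\te)=0$.

If $\ell(P_\ld)\ne0$, Lemma \ref{lem:spec} shows that the entries of $\xi(\ld)$ split into pairs with difference $\te$. But $\xi_a-\xi_{a+1}\ge\te$, with equality only when $\ld_a=\ld_{a+1}$. So each pair consists of neighbours, and $\ld=\mu^2$.

To find the values, sum \eqref{eq:swap} over $a$. This gives $2L\,\ell(E_+R)=\ell(\sum_a\partial_aR)$. From $[\mathcal H,E_-]=-2\sum_a\partial_a+(1+\te(2m-1))E_-$, together with (J2) and (J3), we get
\[
\sum_a\partial_aP_\ld=\sum_a\big(\ld_a+\te(2m-a)\big)\,\psi_a^-(\ld)\,P_{\ld-e_a}.
\]
Take $R=P_\ld$ with $\ld=\mu^2+e_{2i-1}$, where $\mu+e_i$ is a partition. One term survives on each side, namely
\[
2L\,\psi^+_{2i}(\ld)\,\ell(P_{(\mu+e_i)^2})=(\gm_i+1)\,\psi^-_{2i-1}(\ld)\,\ell(P_{\mu^2}).
\]
The two Pieri coefficients are
\begin{align*}
\psi^+_{2i}(\ld)&=\ph\left(\te+\tfrac12\right)\prod_{j<i}\ph\left(\gm_j-\gm_i-\tfrac12\right)\ph\left(\gm_j-\gm_i+\te-\tfrac12\right),\\
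\psi^-_{2i-1}(\ld)&=\ph\left(\te+\tfrac12\right)\prod_{j>i}\ph\left(\gm_i-\gm_j+\tfrac12\right)\ph\left(\gm_i-\gm_j+\te+\tfrac12\right).
\end{align*}
Since $F_\te(d)=G(d)\,G(d+\te)$, equation \eqref{eq:G} shows that the claimed formula satisfies this recurrence. It also holds at $\mu=\emptyset$, because
\[
\prod_{r=1}^{j-1}F_\te(2\te r)=\frac{\Gamma(2\te j)}{\Gamma(2\te)}\cdot\frac{\Gamma(1+\te)}{\Gamma(1+\te(2j-1))}.\qedhere
\]
\end{proof}

\subsection{Separating the species}

Let $\vec M=(m,n)$ and $\te=L_1/L_2$. Let $\Pi=\prod_{a,b}(X_a-Y_b)$, in $2m$ and $2n$ variables, and put
\[
\Sigma_1=\sum_a\sum_{b\ne d}\frac1{(X_a-Y_b)(X_a-Y_d)},\qquad \Sigma_2=\sum_b\sum_{a\ne c}\frac1{(X_a-Y_b)(X_c-Y_b)} .
\]
Let $\nabla_X^2$ have parameter $\te$, and let $\nabla_Y^2$ have parameter $1/\te$. By partial fractions,
\[
\nabla_X^2\Pi=(\Sigma_1-\te\Sigma_2)\Pi,\qquad \nabla_Y^2\Pi=(\Sigma_2-\Sigma_1/\te)\Pi .
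\]
Thus $(\nabla_X^2/L_1+\nabla_Y^2/L_2)\Pi=0$, and $\Pi=e^{-\nabla_X^2/(4L_1)}e^{-\nabla_Y^2/(4L_2)}\Pi$. Expand the last $\Pi$ by (J4), double the variables, and integrate. We obtain
\[
Z^\R_{(m,n)}=Z^\R_{(m,0)}\,Z^\R_{(0,n)}\sum_{r\in\Sh(2m,2n)}(-1)^{|\nu(r)|}\,\ell_{\te,L_1}(P_{\mu(r)})\,\ell_{1/\te,L_2}(P_{\nu(r)}).
\]

By Lemma \ref{lem:gauss}, a word $r$ contributes only if the letters of each kind occur in adjacent pairs. Such a word arises from a unique $q\in\Sh(m,n)$ by repeating every letter. Then $\mu(r)=(2\mu(q))^2$ and $\nu(r)=(2\nu(q))^2$, so the sign is positive.

For the first species, \eqref{eq:mid} gives $\gm_i=2c_k/L_2=\bt L_1c_k/2$, where $k$ is the position in $q$ of the $i$th letter $L_1$. Moreover,
\[
\frac m2+\te m(m-1)+2|\mu(q)|=\sum_{i=1}^m\left(\gm_i-\te+\tfrac12\right)=\sum_{k:\,q_k=L_1}\frac{1+\bt L_1u_{k-1}}2 .
\]
By \eqref{eq:DM} and Lemma \ref{lem:gauss}, $Z^\R_{(m,0)}\,\ell_{\te,L_1}(P_{\mu(r)})$ is therefore the product of those factors in Theorem \ref{thm:line} that have $q_k=L_1$. The second species supplies the remaining factors in the same way. This proves Theorem \ref{thm:line}.

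\appendix
\section{Appendix}\label{sec:app}

We prove Lemma \ref{lem:renewal}. All constants depend only on $L_1$, $L_2$ and the compact set containing $\zeta$, and $N$ is large. For integers $0\le u\le N$, put
\[
d(u)=1+\min(u,N-u),\qquad \tau(u)=\left(\frac{d(u)}N\right)^\eta\frac1{d(u)^2}.
\]
Since $\eta<1$, we have $\sum_u\tau(u)=O(N^{-\eta})$. With the notation of Section \ref{sec:profile}, let $g_j=p_j/\Ld$, so that
\begin{equation}\label{eq:gj}
g_1+g_2=1/\Ld,\qquad L_1g_1+L_2g_2=1 .
\end{equation}
For $0\le v\le N-L_j$, define
\[
\om_j(v)=\frac{a_j(v)\exp\left(-\int_v^{v+L_j}\chi(t/N)\,dt\right)}{\sqrt{\Ld(v/N)\,\Ld((v+L_j)/N)}},
\]
and put $\om_j(v)=0$ for $v<0$.

\begin{lem}\label{lem:flow} We have $\om_j(v)=g_j((v+L_j/2)/N)+O(\tau(v))$ for $0\le v\le N-L_j$. Moreover,
\begin{align}
\om_1(u)+\om_2(u)&=1/\Ld(u/N)+O(\tau(u))&&(0\le u\le N-L_2),\label{eq:out}\\
\om_1(u-L_1)+\om_2(u-L_2)&=1/\Ld(u/N)+O(\tau(u))&&(L_1\le u\le N).\label{eq:in}
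\end{align}
\end{lem}

\begin{proof}
Write $c=v+L_2/2$. Then $a_2(v)$ is $\zeta(L_1/N)^{3\ep}$ times the product of
\[
\frac{\Gamma(x+(1+\ep)/2)}{\Gamma(x+(1-\ep)/2)}=x^\ep\left(1+O(x^{-2})\right)
\]
over the three values $x=c/L_1$ and $x=(N\pm c)/L_1$, all of which are at least $(1+\ep)/2$. Hence $a_2(v)=\zeta W(c/N)^\ep+O(\tau(v))$.

Each of $\chi$, $\log\Ld$, $g_1$ and $g_2$ is a smooth function of $\zeta W^\ep$. If $g$ is one of them and $t=\min(s,1-s)$, then
\[
g(s)=g(0)+O(t^\eta),\qquad g''(s)=O(t^{\eta-2}).
\]
Where $d>3L_2$, the function $u\mapsto g(u/N)$ thus has second derivative $O(\tau)$ on the intervals involved. The first claim then follows from the midpoint rule. Equations \eqref{eq:out} and \eqref{eq:in} follow by Taylor expansion about $u/N$, since the first order terms $\pm(L_1g_1'+L_2g_2')/(2N)$ vanish by \eqref{eq:gj}.

Where $d\le3L_2$, the quantity $\tau$ is of exact order $N^{-\eta}$. There $\om_1$, $g_1$ and $1/\Ld$ all equal $1/L_1+O(N^{-\eta})$, while $\om_2$ and $g_2$ are $O(N^{-\eta})$. So the three claims hold there too.
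\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:renewal}]
For $0\le u\le N$ set
\[
y(u)=V(u)\exp\left(-\int_0^u\chi(t/N)\,dt\right)\sqrt{\Ld(u/N)},
\]
and let $y(u)=0$ for $u<0$. Since $\Ld(0)=\Ld(1)=L_1$, we have $y(0)=L_1^{1/2}$, and we must show that $y(N)=L_1^{-1/2}+O(N^{-\eta})$. Removing the last tile of a tiling gives
\begin{equation}\label{eq:rec}
\frac{y(u)}{\Ld(u/N)}=\sum_{j=1}^2\om_j(u-L_j)\,y(u-L_j)\qquad(1\le u\le N).
\end{equation}
By \eqref{eq:in}, $y(u)\le(1+O(\tau(u)))\max_{v<u}y(v)$, so $y$ is uniformly bounded. Therefore, for $u\ge L_2$,
\begin{equation}\label{eq:avg}
y(u)=\alpha_1(u)\,y(u-L_1)+\alpha_2(u)\,y(u-L_2)+O(\tau(u)),
\end{equation}
where $\alpha_j\ge0$ and $\alpha_1+\alpha_2=1$. For $N/4\le u\le N/2$, both $\alpha_j$ are at least some constant $\alpha>0$.

We first show that $y$ becomes nearly constant. Let $y^+(u)$ and $y^-(u)$ be the maximum and minimum of $y$ on the window $\{u-L_2+1,\ldots,u\}$. By \eqref{eq:avg},
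\begin{equation}\label{eq:mono}
y^+(u)\le y^+(u-1)+O(\tau(u)),\qquad y^-(u)\ge y^-(u-1)-O(\tau(u)).
\end{equation}
As $L_1$ and $L_2$ are coprime, there is an integer $B\ge L_2$ such that every integer in $(B-L_2,B]$ is a sum of copies of $L_1$ and $L_2$. Let $N/4\le u\le N/2-B$. Iterating \eqref{eq:avg} expresses each value of $y$ in the window at $u+B$ as a convex combination of the values in the window at $u$, up to $O(N^{-\eta})$. By the choice of $B$, the coefficient of $y(u)$ is always at least $\alpha^B$. Hence
\[
(y^+-y^-)(u+B)\le(1-\alpha^B)\,(y^+-y^-)(u)+O(N^{-\eta}).
\]
Applying this $\lfloor N/(5B)\rfloor$ times, we find $u\le N/2$ at which $y^+-y^-=O(N^{-\eta})$. Then \eqref{eq:mono} gives
\begin{equation}\label{eq:flat}
y(u)=y(N)+O(N^{-\eta})\qquad(N/2\le u\le N).
\end{equation}

To identify this constant, consider for $0\le u\le N-L_2$ the sum over all tiles covering $u+\frac12$,
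\[
J(u)=\sum_{j=1}^2\ \sum_{v=u-L_j+1}^u\om_j(v)\,y(v).
\]
By \eqref{eq:rec} and \eqref{eq:out},
\[
J(u)-J(u-1)=y(u)\big(\om_1(u)+\om_2(u)-1/\Ld(u/N)\big)=O(\tau(u)).
\]
So $J(u)=J(0)+O(N^{-\eta})=L_1^{-1/2}+O(N^{-\eta})$ throughout. On the other hand, at $u=\lfloor3N/4\rfloor$, Lemma \ref{lem:flow} with \eqref{eq:gj} and \eqref{eq:flat} gives $J(u)=y(N)+O(N^{-\eta})$. Thus $y(N)=L_1^{-1/2}+O(N^{-\eta})$, as required.
\end{proof}

\end{document}
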